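# Exact growth limits for the preconditioners in nonmonotonic curvilinear path trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust region method that follows a preconditioned optimal, modified gradient or conjugate gradient path and then backtracks nonmonotonically. Its known convergence theory requires uniformly well conditioned preconditioners. We allow $\|C_k\|\le1$ and $\|C_k^{-1}\|=O(\kappa_k)$, with $\kappa_k\ge 1$ nondecreasing, and assume a compact level set. For exact, locally Lipschitz Hessians, $\liminf\|\nabla f(x_k)\|=0$ is guaranteed if and only if $\sum\kappa_k^{-2}$, $\sum\kappa_k^{-2}\log(e\kappa_k)$ or $\sum\kappa_k^{-3/2}$ diverges, for the three paths respectively. We also find the exact conditions for locally Lipschitz gradients and bounded model Hessians. For positive definite Hessians and bounded positive semidefinite models satisfying the Dennis–Moré condition, superlinear convergence is guaranteed if and only if $\sum\kappa_k^{-1}=\infty$ and $\log\kappa_k=O(k)$.

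**Key words:** trust region; curvilinear path; preconditioner; nonmonotonic backtracking; global convergence.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable. Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, and let $B_k$ be the symmetric model Hessian.

Bulteau and Vial [2] analysed trust region steps taken along three curves: the optimal path, the modified gradient path and the conjugate gradient path. Xu and Zhang [3] scaled the first by a Bunch–Parlett factor. The paper [1] preconditions all three. It adds backtracking in the manner of Nocedal and Yuan [4] and the nonmonotonic test of Grippo, Lampariello and Lucidi [5]. With $\delta_k$ denoting the trial step, its assumptions on the models are:

**A1.** $\|B_k\|\le b$ for all $k$.

**A2.** $\|(B_k-H_k)\delta_k\|=o(\|\delta_k\|)$.

Theorem 4.2 of [1] states that $\liminf\|g_k\|=0$. It is printed without a hypothesis on $B_k$; some bound is needed, and we read it with A1. Theorems 4.3 and 4.5 of [1] give $g_k\to0$ and a superlinear rate under A1, A2 and positive definiteness assumptions. All three require the preconditioners and their inverses to be uniformly bounded.

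Uniform equivalence of the trust region norms is also the standard hypothesis of the general theory [6]. Other work relaxes the bound on $B_k$ [7, 8] or the radius rule [9]. For deteriorating preconditioners, the classical tool is Zoutendijk's angle condition [10, Section 3.2]. If $C_k$ has condition number $\kappa_k$, the cosine of the angle between $g_k$ and $C_kC_k^Tg_k$ is at least $1/\kappa_k$, which leads to the condition $\sum\kappa_k^{-2}=\infty$. We know of no exact condition for curvilinear paths. We shall see that Zoutendijk's condition is too strong in some cases and too weak in others.

Throughout, the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is compact. The trust region is $\|C_k^{-1}\delta\|\le\Delta_k$, where
$$\|C_k\|\le1,\qquad\|C_k^{-1}\|=O(\kappa_k),\qquad1\le\kappa_0\le\kappa_1\le\cdots.\tag{1.1}$$
After a constant rescaling, [1] is the case of bounded $\kappa_k$. We consider three classes of problems.

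- **Class I:** $\nabla f$ is locally Lipschitz and A1 holds.
- **Class II:** $\nabla^2f$ is locally Lipschitz and $B_k=H_k$.
- **Class III:** $f\in C^2$, $\nabla^2f$ is positive definite on $\mathcal L$, and A1 and A2 hold.

Our main result, Theorem 4.3, concerns the algorithm of [1] with any parameters and any finite memory. It guarantees $\liminf\|g_k\|=0$ **if and only if** $\sum_kw(\kappa_k)=\infty$, where $w$ is given in Table 1.

| | optimal path | modified gradient path | conjugate gradient path |
|---|---|---|---|
| Class I | $\kappa^{-4}$ | $\kappa^{-4}\log^2(e\kappa)$ | $\kappa^{-2}$ |
| Class II | $\kappa^{-2}$ | $\kappa^{-2}\log(e\kappa)$ | $\kappa^{-3/2}$ |
| Class III | $\kappa^{-1}$ | $\kappa^{-1}$ | $\kappa^{-1}$ |

*Table 1: The function $w(\kappa)$.*

Thus, with exact Hessians, the conjugate gradient path tolerates growth of order $k^{2/3}$, whereas the angle condition stops at the power $k^{1/2}$. In Classes I and II the three paths are strictly ordered, and the exact solution of the subproblem is the least robust. A change in the backtracking gives all three the threshold of the last column (Theorem 4.4). Theorems 4.5 and 4.6 extend the strong and superlinear convergence theorems of [1]. We do not treat its second order theorem.

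Section 2 defines the paths and proves descent estimates for them. Section 3 states the algorithms, and Section 4 contains the convergence theorems. Section 5 gives the examples that prove necessity.

## 2. Curvilinear paths

We drop the index $k$. Let $g\ne0$, $\|B\|\le b$, $\|C\|\le1$ and $\|C^{-1}\|\le\kappa$. Put
$$\hat g=C^Tg,\qquad D=C^TBC,\qquad S(\sigma)=-\hat g^T\sigma,\qquad P(\sigma)=S(\sigma)-\tfrac12\sigma^TD\sigma .$$
These are the scaled gradient and Hessian, and the linear and quadratic predictions of the reduction for the step $C\sigma$. Let $\varphi_1\le\dots\le\varphi_n$ be the eigenvalues of $D$, with orthonormal eigenvectors $u^i$. The components $\hat g_i$ and $\sigma_i$ refer to this basis.

**Optimal path.** This is the curve $\sigma(\mu)=-(D+\mu I)^{-1}\hat g$, where $\mu$ decreases from $\infty$ to $\max\{0,-\varphi_1\}$.

**Modified gradient path.** This is the gradient flow of the model,
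$$\sigma(t)=-\int_0^te^{-\tau D}\hat g\,d\tau,\qquad t\ge0.$$

If either curve is bounded, its limit is added to it. If in addition $\varphi_1<0$, then $u^1$ is orthogonal to $\hat g$ and to the curve, and the path continues along a ray with direction $u^1$. Every nonzero point of the optimal path satisfies
$$(D+\mu I)\sigma=-\hat g,\qquad D+\mu I\succeq0,\qquad\mu\ge0,\tag{2.1}$$
and therefore maximizes $P$ on the ball of radius $\|\sigma\|$.

**Conjugate gradient path.** Start from $s_0=0$, $v_0=\hat g$ and $d_0=-\hat g$. If $d_j^TDd_j\le0$, the path continues along the ray from $s_j$ with direction $d_j$. Otherwise it follows the segment to
$$s_{j+1}=s_j+\alpha_jd_j,\qquad\alpha_j=\|v_j\|^2/d_j^TDd_j .$$
It ends there if $v_{j+1}=\hat g+Ds_{j+1}$ vanishes. If not, set $d_{j+1}=-v_{j+1}+(\|v_{j+1}\|^2/\|v_j\|^2)d_j$. The $v_j$ are orthogonal and the $d_j$ are $D$-conjugate [11]. The recurrence gives
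$$d_j=-\|v_j\|^2\sum_{i\le j}\frac{v_i}{\|v_i\|^2},\qquad-\hat g^Td_j=\|v_j\|^2 .\tag{2.2}$$

**Properties of the paths.** Each path is unbounded or ends at a zero of $\hat g+D\sigma$. Let $s$ be its first point of norm $\Delta$, or its end point if there is no such point. The trial step is $\delta=Cs$, so $\|\delta\|\le\Delta$. From now on $S=S(s)=-g^T\delta$ and $P=P(s)$.

**Lemma 2.1.** *Along each path, $S(\sigma)$ is nondecreasing, is positive away from the origin, and satisfies $\sigma^TD\sigma\le S(\sigma)$. Along the first two paths $P(\sigma)$ is nondecreasing.*

*Proof.* The monotonicity and positivity of $S$ follow from the formulas above. On the optimal path the norm increases, so $P$ is nondecreasing, and (2.1) gives $\sigma^TD\sigma=S(\sigma)-\mu\|\sigma\|^2$.

On the gradient flow $P$ increases. The $i$th component of $\hat g+D\sigma(t)$ is $e^{-t\varphi_i}\hat g_i$, whose sign is opposite to that of $\sigma_i(t)$. Hence $\sigma^T(\hat g+D\sigma)\le0$. On the final ray, $S$ is constant and $\sigma^TD\sigma$ decreases.

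A point of the third path is $\sigma=\sum t_id_i$ with $t_i\ge0$ and $t_id_i^TDd_i\le\|v_i\|^2$. Therefore $\sigma^TD\sigma\le\sum t_i\|v_i\|^2=S(\sigma)$. ∎

The inequality of Lemma 2.1 is (4.21) of [1]. It gives $P\ge S/2$. Define $\operatorname{Pred}(h)=-g^Th-\frac12h^TBh$. For $h=\lambda\delta$ with $0<\lambda\le1$, we obtain
$$\operatorname{Pred}(h)=\lambda(1-\lambda)S+\lambda^2P\ \ge\ \max\{\tfrac12\lambda S,\ \lambda^2P,\ \tfrac12h^TBh\}.\tag{2.3}$$

The usual Cauchy estimate in the scaled variables saturates at order $\kappa^{-2}$. The next lemma does better by following the path beyond the Cauchy point. Part (i) uses the classical fact that the minimal residual iterate is an average of the conjugate gradient iterates (see [11]).

**Lemma 2.2.** *Let $\xi=\|g\|/(2\kappa)$ and $r=\min\{\Delta,\|g\|/(2b)\}$.*

1. *On the conjugate gradient path, $S\ge\xi r$.*
2. *On the other two paths, $SP\ge\xi^2r^2$.*
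3. *On the modified gradient path, also $SP\ge\frac14\xi^2r^2\log(1+2P/S)$.*
4. *If $B\succeq0$, then $S\ge\min\{\xi\Delta,\|g\|^2/(4b)\}$ on every path.*

*In particular, $P\ge\xi r/2$ on every path.*

*Proof.* We refer to the four parts as (i)–(iv). Whenever $\|BC\sigma\|\le\|g\|/2$, we have
$$\|\hat g+D\sigma\|=\|C^T(g+BC\sigma)\|\ge\xi .\tag{2.4}$$
This holds on the ball $\|\sigma\|\le r$, so the path cannot end there. Let $\bar\sigma$ be its first point of norm $r$. It precedes or equals $s$.

(i) Suppose that $s_0,\dots,s_j$ lie in this ball, and put $Z=\sum_{i\le j}\|v_i\|^{-2}$. At the convex combination $Z^{-1}\sum_{i\le j}s_i/\|v_i\|^2$, the residual $\hat g+D\sigma$ equals $Z^{-1}\sum_{i\le j}v_i/\|v_i\|^2$. Its norm is $Z^{-1/2}$, so $Z^{-1/2}\ge\xi$. By (2.2),
$$-\hat g^Td_j/\|d_j\|=Z^{-1/2}\ge\xi .$$
Thus, up to $\bar\sigma$, the function $S$ grows at rate at least $\xi$ per unit of arc length.

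(ii) On the optimal path, let $\mu$ belong to $\bar\sigma$ in (2.1). Then $P\ge\mu r^2/2$. By (2.4), $\mu r\ge\xi$, and hence $\mu\kappa^2\ge b$. The matrix
$$N=C^{-T}(D+\mu I)C^{-1}=B+\mu(CC^T)^{-1}$$
is positive semidefinite, has norm at most $2\mu\kappa^2$, and satisfies $NC\bar\sigma=-g$. Consequently $\|g\|^2\le\|N\|S(\bar\sigma)$. This gives $S\ge2\xi^2/\mu$, and so $SP\ge\xi^2r^2$.

On the modified gradient path, a bounded flow tends to a point with zero residual. Hence $\bar\sigma=\sigma(t)$ for a finite $t$. The speed $v(\tau)=\|e^{-\tau D}\hat g\|$ is at least $\xi$ on $[0,t]$. Therefore
$$S\ge\int_0^tv(\tau/2)^2d\tau\ge\xi^2t,\qquad P\ge\int_0^tv(\tau)^2d\tau\ge r^2/t,\tag{2.5}$$
where the last step is the Cauchy–Schwarz inequality.

(iii) Put $a=4P/r^2$. Each coordinate contributes a nonnegative amount to $P(\bar\sigma)$, and it contributes at least $\frac12|\varphi_i|\bar\sigma_i^2$ if $\varphi_i<0$. So $\sum_{\varphi_i<-a}\bar\sigma_i^2\le r^2/2$.

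With $\Phi_i=\int_0^te^{-\tau\varphi_i}d\tau$ we have $S(\bar\sigma)=\sum\bar\sigma_i^2/\Phi_i$. Hence
$$\frac{r^2}2\le\sum_{\varphi_i\ge-a}\bar\sigma_i^2\le S\,\frac{e^{at}-1}a .$$
It follows that $t\ge a^{-1}\log(1+2P/S)$. Now use $S\ge\xi^2t$.

(iv) Suppose that $S<\|g\|^2/(4b)$. On the arc from $0$ to $s$, Lemma 2.1 gives
$$\|BC\sigma\|^2\le b\,\sigma^TD\sigma\le bS<\|g\|^2/4 .$$
So (2.4) holds on the convex hull of this arc, and $\|s\|=\Delta$. The proofs of (i) and (2.5) now apply with $\Delta$ in place of $r$. Since $P\le S$, both give $S\ge\xi\Delta$. On the optimal path, $S\ge\mu\Delta^2\ge\xi\Delta$.

The last assertion follows from (i), (ii) and $P\ge S/2$. ∎

## 3. Algorithms

**Algorithm A** is the method of [1], with general preconditioners and zero stopping tolerance.

**Initialization step.** Fix one of the paths, a point $x_0$, an integer $M\ge0$, and parameters
$$0<\beta<\tfrac12,\quad0<\omega<1,\quad0<\eta_1<\eta_2<1,\quad0<\gamma_1<\gamma_2<1<\gamma_3,\quad0<\Delta_0\le\Delta_{\max}.$$

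**Main step.** For $k=0,1,\dots$:

1. Stop if $g_k=0$.
2. Choose $B_k$ and $C_k$, and compute the trial step $\delta_k$ for the radius $\Delta_k$.
3. Let $F_k=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$. Let $\lambda_k$ be the first $\lambda$ among $1,\omega,\omega^2,\dots$ such that
$$f(x_k+\lambda\delta_k)\le F_k+\beta\lambda g_k^T\delta_k .\tag{3.1}$$
Set $h_k=\lambda_k\delta_k$.
4. Set $x_{k+1}=x_k+h_k$ and $\rho_k=(F_k-f(x_{k+1}))/\operatorname{Pred}(h_k)$. Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k\le\eta_1,\\(\gamma_2\Delta_k,\Delta_k],&\eta_1<\rho_k<\eta_2,\\ [\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}],&\rho_k\ge\eta_2 .\end{cases}$$

**Algorithm B** differs only in step 3. For $\lambda=1,\omega,\dots$ it takes $h$ to be the trial step for the radius $\lambda\Delta_k$. It accepts as $h_k$ the first such $h$ with $f(x_k+h)\le F_k-\beta\operatorname{Pred}(h)$.

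**Remark 1.** The last interval in step 4 is closed on the left here, so that it is nonempty when $\Delta_k=\Delta_{\max}$.

**Remark 2.** Algorithm B retreats along the path instead of the chord, as a classical trust region method does. It needs no new factorization. This kind of retreat is mentioned in Section 5 of [1]. If $B_k=0$, every path is a ray and the two algorithms coincide.

## 4. Convergence analyses

We consider runs that do not stop, and mean Algorithm A unless stated otherwise. The sequence $F_k$ is nonincreasing, so all iterates lie in $\mathcal L$. In particular A1 also holds in Class II.

Multiplying $\kappa_k$ by a constant changes none of our conditions. In this section we may therefore assume that $\|C_k^{-1}\|\le\kappa_k$.

Put $\eta=\max\{2\beta,\eta_2\}<1$. Call a step $h$ tested in step 3 *poor* if
$$f(x_k)-f(x_k+h)<\eta\operatorname{Pred}(h).$$
By (2.3) and $F_k\ge f(x_k)$, every rejected step is poor. If $\Delta_{k+1}<\Delta_k$, then $h_k$ is poor. Both statements also hold for Algorithm B.

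**Lemma 4.1.** *Let $q=2$ in Class I and $q=3$ in Class II. There is a constant $K$ such that every poor step of either algorithm satisfies*
$$\operatorname{Pred}(h)\le K\|h\|^q.\tag{4.1}$$
*In Class III, the lengths of the poor steps of Algorithm A are bounded away from zero for large $k$.*

*Proof.* For a poor step, the model error $f(x_k+h)-f(x_k)+\operatorname{Pred}(h)$ exceeds $(1-\eta)\operatorname{Pred}(h)$. All tested points lie within $\Delta_{\max}$ of $\mathcal L$, so Taylor's theorem gives (4.1).

In Class III, let $\nabla^2f\succeq\nu I$ on $\mathcal L$, with $\nu>0$. By A2 and (2.3), $\operatorname{Pred}(h)\ge\nu\|h\|^2/4$ for large $k$. By A2 and uniform continuity of the Hessian, the model error is at most $(1-\eta)\nu\|h\|^2/4$ when $k$ is large and $\|h\|$ is small. ∎

**Lemma 4.2.** *If $\|g_k\|\ge\varepsilon>0$ for all $k$, then there is $c>0$ such that*
$$F_k-f(x_{k+1})\ge c\,w(\kappa_k)\qquad\text{for all }k.$$

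*Proof.* Below, $c$ and $K$ denote positive constants independent of $k$, which may change from line to line. We omit the index $k$ where possible. By (3.1), it suffices to show that $\lambda S\ge cw(\kappa)$.

Since $\Delta\le\Delta_{\max}$, the quantities of Lemma 2.2 satisfy
$$\xi r\ge c\Delta/\kappa,\qquad P\ge c\Delta/\kappa .\tag{4.2}$$

*Classes I and II.* If the radius decreases at iteration $j$, then (2.3) and (4.1) give $\lambda_j^2P\le K(\lambda_j\Delta_j)^q$. Hence $P\le K\Delta_j^q$, and (4.2) yields $\Delta_j\ge c\kappa_j^{-1/(q-1)}$. Since $\Delta_{j+1}\ge\gamma_1\Delta_j$ and $\kappa_j$ is nondecreasing, induction gives
$$\Delta_k\ge c\kappa_k^{-1/(q-1)}\qquad\text{for all }k.\tag{4.3}$$

If $\lambda<1$, the step $(\lambda/\omega)\delta$ was poor. Then (2.3) and (4.1) give
$$S/\Delta\le K(\lambda\Delta)^{q-1},\qquad P/\Delta^2\le K(\lambda\Delta)^{q-2}.\tag{4.4}$$

For any fixed $p\ge1$ we deduce the implication
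$$S\ge c\Delta\kappa^{-p}\quad\Longrightarrow\quad\lambda S\ge c\kappa^{-pq/(q-1)}.\tag{4.5}$$
Indeed, $\lambda\Delta\ge c\kappa^{-p/(q-1)}$, by (4.3) if $\lambda=1$ and by (4.4) otherwise, and $\lambda S=(\lambda\Delta)(S/\Delta)$.

For the conjugate gradient path, Lemma 2.2(i) allows $p=1$ in (4.5). This gives the last column of Table 1.

For the other paths, set $\vartheta=\kappa^{-2}$ on the optimal path and $\vartheta=\kappa^{-2}\log(e\kappa)$ on the modified gradient path. Then $\vartheta\le1$. Also $w=\vartheta^2$ if $q=2$, and $w=\vartheta$ if $q=3$.

Suppose first that $P\le2\sqrt\kappa\,S$. Lemma 2.2(ii) then allows $p=5/4$ in (4.5). We obtain $\lambda S\ge c\kappa^{-5/2}$ if $q=2$, and $\lambda S\ge c\kappa^{-15/8}$ if $q=3$. In both cases $\lambda S\ge cw(\kappa)$.

Suppose next that $P>2\sqrt\kappa\,S$. Parts (ii) and (iii) of Lemma 2.2 give
$$SP\ge c\Delta^2\vartheta .$$
From $P\le S+\frac12b\Delta^2$ and $S<P/2$ we get $P\le b\Delta^2$. Hence $S\ge c\vartheta$, which settles the case $\lambda=1$. If $\lambda<1$, we use (4.4):

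- For $q=2$, its first inequality gives $\lambda S\ge cS^2/\Delta^2\ge c\vartheta^2$.
- For $q=3$, its second inequality gives $\lambda S\ge cSP/\Delta^3\ge c\vartheta$.

*Class III.* Lemma 4.1 shows first that $\Delta_k\ge c$, and then that $\lambda_k\Delta_k\ge c$. For large $k$, A2 gives $\delta^TB\delta\ge0$, so $P\le S$. Lemma 2.2 now gives $S\ge\xi r\ge c\Delta/\kappa$ on each path, and therefore $\lambda S\ge c/\kappa$. The finitely many earlier iterations affect only the constant. ∎

We can now state the main result.

**Theorem 4.3.** *Fix the parameters of Algorithm A, a rule for choosing the radii in step 4, a path, one of the Classes I–III, and a nondecreasing sequence $\kappa_k\ge1$. The following are equivalent.*

(a) *$\sum_kw(\kappa_k)=\infty$, with $w$ as in Table 1.*

(b) *For every problem in the class with a compact level set, and all preconditioners satisfying (1.1), the algorithm stops at a stationary point or has $\liminf\|g_k\|=0$.*

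*Proof.* Assume (a), and suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Each function $w$ is nonincreasing on $[1,\infty)$. Applying Lemma 4.2 to iterations $k,\dots,k+M$ gives
$$F_{k+M+1}\le F_k-c\,w(\kappa_{k+M}).$$
Summing over $k$, we find
$$c\sum_{k\ge M}w(\kappa_k)\le(M+1)\bigl(f(x_0)-\min f\bigr),\tag{4.6}$$
which contradicts (a). The converse is proved in Section 5. ∎

**Theorem 4.4.** *In Classes I and II, the equivalence of Theorem 4.3 holds for Algorithm B on all three paths, with $w(\kappa)=\kappa^{-2}$ and $w(\kappa)=\kappa^{-3/2}$ respectively.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon$ for all $k$. By Lemma 2.2, the step $h$ for the radius $\lambda\Delta_k$ has $\operatorname{Pred}(h)\ge c\lambda\Delta_k/\kappa_k$. If it is poor, (4.1) gives $\lambda\Delta_k\ge c\kappa_k^{-1/(q-1)}$.

Hence the backtracking terminates, (4.3) holds, and $\lambda_k\Delta_k\ge c\kappa_k^{-1/(q-1)}$. It follows that $F_k-f(x_{k+1})\ge c\kappa_k^{-q/(q-1)}$, and we conclude as in (4.6). The converse is proved in Section 5. ∎

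**Remark 3.** Bunch–Parlett factors are bounded in a fixed dimension, and for them the gain is quantitative. In Classes I and II, the constant of Lemma 4.2 depends only on $\varepsilon$, $b$, the constant in (4.1) and the parameters. The estimate at iteration $k$ uses only $g_0,\dots,g_k$. So if $\|C_k^{-1}\|\le\kappa$ for all $k$, a fixed gradient tolerance is reached within $O(1/w(\kappa))$ iterations.

We turn to strong convergence. The next proof is the usual capture argument (see [6, Chapter 6]). Lemma 2.1 makes it independent of the preconditioners.

**Theorem 4.5.** *Let $f\in C^2$ and let A2 hold. Suppose that some limit point $x_*$ is stationary and $\nabla^2f(x_*)$ is positive definite. Then $x_k\to x_*$, with no bound required on $\|B_k\|$ or $\|C_k^{-1}\|$. In particular, in Class III the whole sequence converges whenever $\sum1/\kappa_k=\infty$.*

*Proof.* Let $\nabla^2f\succeq\nu I$ near $x_*$, with $\nu>0$. If $k$ is large and $x_k$ is near $x_*$, then A2 and Lemma 2.1 give $\frac\nu2\|\delta_k\|^2\le\delta_k^TB_k\delta_k\le S$. Hence
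$$\|\delta_k\|\le2\|g_k\|/\nu .\tag{4.7}$$

As in Lemma 4.1, it follows that $\delta_k$ is not poor when $k$ is large and $x_k$ lies in a small ball $U$ about $x_*$. For such $k$,
$$\lambda_k=1,\qquad\Delta_{k+1}\ge\Delta_k,\qquad f(x_k)-f(x_{k+1})\ge\eta S/2 .\tag{4.8}$$

By (4.7), for small $\epsilon>0$ a step from $V=\{x\in U:f(x)<f(x_*)+\epsilon\}$ ends in $U$. By (4.8), it ends in $V$. The run enters $V$ at arbitrarily late iterations, so it eventually stays there. Then $f(x_k)$ decreases to $f(x_*)$, which implies $x_k\to x_*$.

The last assertion follows from Theorem 4.3 and the compactness of $\mathcal L$. ∎

**Theorem 4.6.** *In the setting of Theorem 4.5, assume also A1, (1.1), and $B_k\succeq0$ for large $k$. If*
$$\sum_k1/\kappa_k=\infty\qquad\text{and}\qquad\log\kappa_k=O(k),\tag{4.9}$$
*then $x_k\to x_*$ Q-superlinearly. Conversely, if either part of (4.9) fails, some run in Class III with positive definite $B_k$ and preconditioners satisfying (1.1) does not converge Q-superlinearly to a minimizer.*

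*Proof.* For large $k$, put $e_k=(f(x_k)-f(x_*))^{1/2}$. This sequence decreases and is comparable to both $\|g_k\|$ and $\|x_k-x_*\|$. By (4.8), $\Delta_k\ge c$.

Call iteration $k$ *interior* if $\|C_k^{-1}\delta_k\|<\Delta_k$, and a *boundary* iteration otherwise. At an interior iteration $B_k\delta_k=-g_k$. As in Dennis and Moré [12], A2 and (4.7) then give $g_{k+1}=o(\|g_k\|)$. So $e_{k+1}/e_k\to0$ along the interior iterations.

At a boundary iteration $\|\delta_k\|\ge\Delta_k/\kappa_k$, and (4.7) gives
$$\kappa_ke_k\ge c_1>0 .\tag{4.10}$$
Lemma 2.2(iv), (4.8) and (4.10) now yield $e_k^2-e_{k+1}^2\ge ce_k/\kappa_k$. Hence $e_k-e_{k+1}\ge c/\kappa_k$, and the sum of $1/\kappa_k$ over the boundary iterations is finite.

It follows that, for infinitely many $k$, at least half of the first $k$ iterations are interior. Otherwise the $j$th boundary index would be at most $2j$ for all large $j$, and $\sum_j1/\kappa_{2j}=\infty$ would contradict the finiteness just proved. Consequently $\liminf e_k^{1/k}=0$.

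Choose $\Gamma\ge1$ with $\kappa_k\le\Gamma^k$ for $k\ge1$, and take a large $k$ with $e_k\le(2\Gamma)^{-k}$. Then (4.10) fails, so iteration $k$ is interior and $e_{k+1}\le(2\Gamma)^{-k-1}$. By induction all later iterations are interior, and $e_{k+1}/e_k\to0$. The converse is proved in Section 5. ∎

## 5. Examples

The preconditioners in these examples are worst-case choices subject to (1.1). They are not Bunch–Parlett factors.

### Class III

Take $n=1$, $f(x)=x^2/2$ and $C_k=1/\kappa_k$, so that $|h_k|\le\Delta_{\max}/\kappa_k$. One can arrange $\|C_k\|=1$ by adding a second, unscaled quadratic variable that starts at zero.

If $\sum1/\kappa_k<\infty$, take $B_k=1$ and $x_0>\Delta_{\max}\sum1/\kappa_k$. The iterates stay bounded away from $0$.

If $\log\kappa_k\ne O(k)$, choose $0=k_0<k_1<\cdots$ with $\kappa_{k_i}\ge2\Delta_{\max}(i+1)^{k_i}$ for $i\ge1$. Take $x_0=1$, and $B_k=1+1/i$ for $k_{i-1}\le k<k_i$. Then A1 and A2 hold, and $x_{k+1}\ge x_k/(i+1)$ for $k<k_i$. Hence $x_{k_i}\ge2\Delta_{\max}/\kappa_{k_i}$, and so $x_{k_i+1}\ge x_{k_i}/2$ for every $i\ge1$.

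This proves the converses in Theorem 4.6 and in Class III of Theorem 4.3.

### Classes I and II

Let $q=2$ or $3$ as before, and suppose that $\sum w(\kappa_k)<\infty$. We construct a narrowing valley in $\mathbb R^2$ across which the iterates zigzag forever.

Constants $\Gamma$, $K$ and a small $\epsilon$ will be fixed in that order. Until the last paragraph, the constants in $O(\cdot)$ depend only on the parameters of the algorithm. The term $o(1)$ tends to zero with $\epsilon$, uniformly in $k$.

**The width of the valley.** Put
$$a_k=\epsilon\,w(\kappa_k)^{1/q}\le\epsilon,\qquad T_k=a_k+\Gamma\sum_{j\ge k}a_j^q .$$
Then $T_k$ decreases strictly to $0$. Let $R_0$ interpolate the values $R_0(T_k)=a_k$ linearly, with $R_0=0$ on $(-\infty,0]$ and $R_0=a_0$ on $[T_0,\infty)$. It is nondecreasing and $1$-Lipschitz.

We smooth it with the regularized distance [13, Chapter VI, Theorem 2]. For every closed set $E\subset\mathbb R^2$ there is a smooth function on its complement that is comparable to $\operatorname{dist}(\cdot,E)$ and has derivatives of order $j$ bounded by $c_j\operatorname{dist}(\cdot,E)^{1-j}$. The constants are independent of $E$.

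Let $E$ be the graph of $R_0$. The distance from $(y,0)$ to $E$ lies between $R_0(y)/\sqrt2$ and $R_0(y)$. Restriction to the axis therefore gives a smooth function $R$ on $y>0$ with
$$R\asymp R_0,\qquad R^{(j)}=O(R^{1-j})\quad(j=1,2,3).$$
Extended by zero, $R$ is Lipschitz on $\mathbb R$.

**The objective.** Set $\chi=1$ for Algorithm A on the optimal or modified gradient path. Set $\chi=0$ for the conjugate gradient path and for Algorithm B. Choose an even smooth function $\phi$ with
$$\phi(t)=-\chi t^2/2\quad(|t|\le\omega^{-1/2}),\qquad\phi(t)=K|t|^q\quad(|t|\ge\omega^{-1}).$$
For $x=(z,y)$, define
$$f(z,y)=y+\max\{0,-1-y\}^3+\begin{cases}R(y)^q\phi(z/R(y)),&y>0,\\K|z|^q,&y\le0 .\end{cases}$$
The level sets are compact.

To check smoothness, note that $\phi_0=\phi-K|\cdot|^q$ has compact support and a Lipschitz derivative of order $q-1$. The derivatives of $R^q\phi_0(z/R)$ of order $j\le q$ are bounded by multiples of $R^{q-j}$, almost everywhere if $j=q$. Since $R(y)=O(y)$, its extension by zero has Lipschitz derivatives of order $q-1$. So $f$ has the smoothness required by the class.

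In the *central zone*, where $y>0$ and $|z|<\omega^{-1/2}R(y)$, we have $f=y-\frac\chi2R^{q-2}z^2$. There
$$g=\bigl(O(R^{q-1}),\,1+o(1)\bigr),\qquad H=\chi R^{q-2}\begin{pmatrix}-1&O(1)\\O(1)&O(1)\end{pmatrix}.\tag{5.1}$$

Take $B_k=H_k$ and $x_0=(-R(T_0),T_0)$. We choose the preconditioners so that, for every $k$,
$$y_k\ge T_k,\qquad|z_k|=(1+o(1))R(y_k),\qquad\Delta_k\ge\Delta_0,\tag{5.2}$$
and $|y_{k+1}-y_k|=O(R(y_k)^q)$. By (5.1), A1 then holds and $\|g_k\|\ge1/2$ for all $k$.

Assume these properties up to $x_k$, and write $R=R(y_k)$. By symmetry let $z_k<0$. Choose $\ell\in(\omega\Delta_0/4,\Delta_0/4]$ and an integer $m\ge0$ such that
$$\omega^m\ell=R-z_k=(2+o(1))R .$$
Let $d=(1,O(R^{q-1}))$ be the vector with first component $1$ and $g_k^Td=-R^{q-1}$.

**The trial step.** We show that $C_k$ can be chosen with $\|C_k\|\le1$ and
$$\delta_k=\bigl((1+o(1))\ell,\ O(R^{q-1})\bigr),\qquad S\ge\ell R^{q-1}/2 .\tag{5.3}$$

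If $\chi=0$, then $g_k=(0,1)$ and $B_k=0$, so the two algorithms coincide. Let $\Delta_kC_k$ have the columns $\ell d$ and $\ell(1,0)$. The second column is orthogonal to $g_k$, so every path gives $\delta_k=\ell d$. Thus (5.3) holds, and
$$\|C_k^{-1}\|=O(R^{1-q}).\tag{5.4}$$

If $\chi=1$, add a multiple of $d$ to $(0,1)$ to obtain a vector $d'$ with $d^TH_kd'=0$. By (5.1), the multiple is $O(1)$ and $g_k^Td'=1+o(1)$. Put $\Lambda=1$ for the optimal path and $\Lambda=\log(1/R)$ for the modified gradient path. Let $\Delta_kC_k$ have the columns $\ell d$ and $\tau d'$, where $\tau^2=R^{2q-3}/\Lambda$. Since $\det(d,d')=1$,
$$\|C_k^{-1}\|^2=O(\Lambda R^{3-2q}).\tag{5.5}$$

Write the step as $\ell\sigma_1d+\tau\sigma_2d'$, so that the trust region is $\|\sigma\|\le1$. After division by $R^{q-2}$, the model is the separable quadratic
$$-\ell R\sigma_1-\tfrac12(1+o(1))\ell^2\sigma_1^2+(1+o(1))\tau R^{2-q}\sigma_2+O(\tau^2)\sigma_2^2 .$$
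These rescalings do not change the steps. Both paths reach the unit circle with $\sigma_1>0>\sigma_2$.

On the optimal path, the multiplier is at least $(1+o(1))\ell^2$. On the gradient flow, $\sigma_1$ grows exponentially and forces an exit within time $O(\log(1/R))$. In both cases $|\sigma_2|=O(\Lambda\tau R^{2-q})$. Hence
$$\tau|\sigma_2|=O(R^{q-1}),\qquad\sigma_2^2=O(\Lambda R)=o(1).$$
So $\sigma_1=1-o(1)$, and (5.3) follows.

**The backtracking.** Along the earlier iterations, $f(x_j)\le y_j$ and $R(y_{j+1})=(1+o(1))R(y_j)$. Since $M$ is fixed,
$$F_k\le y_k+O(R^q).$$

Consider a tested value $\lambda>\omega^m$, and put $t=\lambda\ell$. Then $R\le(\omega/2+o(1))t$. By (5.3), the tested point $(z',y')$ satisfies
$$z'\ge(1-\omega/2-o(1))t,\qquad y'=y_k+O(tR^{q-1}),\qquad R(y')\le(\omega/2+o(1))t .$$
For small $\epsilon$, this gives $z'\ge t/2$ and $z'\ge R(y')/\omega$. Therefore
$$f(z',y')\ge y_k-O(t^q)+K(t/2)^q>F_k,$$
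once $K$ is large enough. All these steps are rejected.

For $\lambda=\omega^m$, the step $h$ has components $O(R)$ and $O(R^q)$, and it ends at $z'=(1+o(1))R(y')$. This last error term uses only the fact that $x_k$ is in the central zone, so errors do not accumulate.

The whole segment lies in the central zone. There $f_{zzz}=0$, and the other third derivatives are $O(R^{q-3})$. The model error is therefore $O(R^{2q-1})=o(R^q)$. On the other hand, (2.3) and (5.3) give $\operatorname{Pred}(h)\ge R^q/4$. So $h$ is not poor: it is accepted, and the radius does not decrease.

Fix $\Gamma$ so that the bound on the second component of $h$ reads $|y_{k+1}-y_k|\le\Gamma R_0(y_k)^q$. For small $\epsilon$, the map $y\mapsto y-\Gamma R_0(y)^q$ is increasing. Hence
$$y_{k+1}\ge T_k-\Gamma a_k^q\ge T_{k+1},$$
which completes the induction for (5.2).

**The size of the preconditioners.** Now $\epsilon$ is fixed, and (5.2) gives $R(y_k)\ge c\,w(\kappa_k)^{1/q}$.

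- If $\chi=0$, then $R^{q-1}\ge c/\kappa_k$.
- If $\chi=1$, then $R^{2q-3}\ge c\vartheta(\kappa_k)$, with $\vartheta$ as in Lemma 4.2. In particular $\log(1/R)=O(\log(e\kappa_k))$.

In each case (5.4) or (5.5) gives $\|C_k^{-1}\|=O(\kappa_k)$. Thus (1.1) holds, while $\|g_k\|\ge1/2$ for all $k$. This completes the proofs of Theorems 4.3 and 4.4. ∎
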